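# THE COST OF A SPEED LIMIT IN PARABOLIC CONTROL PROBLEMS IN MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

An optimal control $\bar u\in L^2(I,\mathcal M(\Omega))$ of the heat equation may move and spread at no cost. We ask how much the optimal value increases if the control must be delivered by point actuators of speed at most $V$. In dimension $n\le3$, the increase is $O(V^{-(4-n)/(8-n)})$ for one actuator and $O(V^{-(4-n)/4})$ for any fixed larger number. Neither order can be improved uniformly on bounded sets of $L^2$ targets. For $n=3$ and every bounded target, one actuator asymptotically loses at least $\|\bar u\|^2\ln V/(16\pi V)$, and this constant is best possible. Under a structural hypothesis that places $\bar u$ on a smoothly moving connected set of dimension $d>1$, the loss is asymptotic to $\frac d{d+1}\|\bar u\|^2\ln V/(8\pi V)$. Corresponding hypotheses give the exact orders for $n\le2$ and for separated supports.

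## 1 INTRODUCTION

The starting point of this work is the problem

$$\min_{u\in L^2(I,\mathcal M(\Omega))}J(u)=\frac12\|y-y_d\|^2_{L^2(\Omega_T)}+\alpha\|u\|_{L^2(\mathcal M)}\tag{P}$$

of [Casas et al. 2013], in which $I=[0,T]$ and

$$\partial_ty-\Delta y=u\ \text{ in }\Omega_T=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0.\tag{1.1}$$

Here $\alpha>0$, $y_d\in L^2(\Omega_T)$, and $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded convex or $C^{1,1}$ domain. A nonzero initial value can be absorbed into $y_d$.

The unique solution $\bar u$ is meant to indicate where actuators should be placed, and its support may change with time. However, the norm does not charge for motion, and $\bar u(t)$ may occupy several points or a whole surface. A device such as a focused beam has to scan this set at finite speed. We therefore introduce

$$\mathcal U_K(V)=\Big\{\sum_{j=1}^Kq_j(t)\delta_{\gamma_j(t)}:\ q_j\in L^2(I),\ \gamma_j:I\to\Omega\text{ is }V\text{-Lipschitz}\Big\}$$

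and ask for the behavior, as $V\to\infty$, of the loss

$$E_K(V)=\inf_{u\in\mathcal U_K(V)}J(u)-J(\bar u).$$

We give three answers.

1. In the worst case over sufficiently large balls of $L^2$ targets, $E_1$ has order $V^{-(4-n)/(8-n)}$, and $E_K$ has order $V^{-(4-n)/4}$ for every $K\ge2$ (Theorems 3.1 and 3.2). Thus a second actuator improves the exponent, and further ones do not.

2. For $n=3$ and every $y_d\in L^\infty(\Omega_T)$,
$$\liminf_{V\to\infty}\frac V{\ln V}E_1(V)\ge\frac1{16\pi}\|\bar u\|^2_{L^2(\mathcal M)}.\tag{1.2}$$
No structure is assumed for $\bar u$, and the constant is optimal (Corollaries 4.3 and 6.1).

3. Under the structural Assumption 5.1, we determine the order of $E_1$ for an individual target, when the support is connected or has separated pieces (Theorem 5.2). In the connected three-dimensional case we also find the constant.

For smooth positive densities on smoothly moving closed hypersurfaces (points if $n=1$), the third result reads as follows.

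| | $n=1$ | $n=2$ | $n=3$ |
|---|---|---|---|
| one component | $0$ for large $V$ | $\asymp V^{-3/2}$ | $\sim\frac{\lVert\bar u\rVert^2_{L^2(\mathcal M)}}{12\pi}\frac{\ln V}V$ |
| separated components | $\asymp V^{-3/5}$ | $\asymp V^{-3/5}$ | $\asymp V^{-3/5}$ |

The logarithm comes from the hot filament behind a fast source. Each dyadic range of widths between $1/V$ and the spacing of the scan lines contributes equally to the tracking error.

Several lines of earlier work are related. Motion of the support is excluded by the choice of norm in [Kunisch et al. 2014] and penalized by a transport energy in [Bredies and Fanzon 2020]. The idea that a fast source imitates a distributed one is classical [Butkovskiy and Pustyl'nikov 1987]. It appears in controllability [Castro and Zuazua 2005] and in stabilization [Azmi et al. 2021]. Rounding estimates for switching among finitely many actuators are given in [Hante and Sager 2013].

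The closest quantitative work is [Ehler et al. 2021], which gives rates for approximating a static measure by a Lipschitz curve in the norm generated by a continuous kernel. In our problem the curve must be a graph over time, the kernel is unbounded for $n\ge2$, and travel affects the control cost. We know of no earlier determination of the order of $E_K(V)$.

Section 2 collects estimates for the state and the cost. Section 3 treats arbitrary targets, and section 4 proves lower bounds for one actuator. The exact rates are derived in section 5 and illustrated in section 6.

## 2 THE STATE EQUATION AND THE EXCESS COST

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega_T)$ or $L^2(I)$. Positive constants $c,C$ may change from line to line and never depend on $V$. For $0\le d\le n$ we set
$$a=1-\frac n4,\qquad\beta=\frac{4-n+d}2.$$

### 2.1 ESTIMATES FOR THE STATE

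Let $S$ be the solution operator of (1.1). Its adjoint is an isomorphism from $L^2(\Omega_T)$ onto the space $\mathcal Z$ of functions in $H^{2,1}(\Omega_T)$ that vanish on the lateral boundary and at $t=T$. Hence

$$\|Su\|\asymp\sup\{\langle u,z\rangle:\ z\in\mathcal Z,\ \|z\|_{H^{2,1}}\le1\}.\tag{2.1}$$

The Dirichlet heat kernel satisfies $0\le p_s(x,x')\le G_s(|x-x'|)$, where $G_s(r)=(4\pi s)^{-n/2}e^{-r^2/4s}$. For $x,x'$ in a compact subset of $\Omega$ and $s\le2T$, the maximum principle and interior estimates give

$$G_s(|x-x'|)-p_s(x,x')\le Ce^{-c/s},\qquad|\nabla_x\nabla_{x'}p_s(x,x')|\le Cs^{-n/2-1}.\tag{2.2}$$

For $\kappa\ge0$ let $S_\kappa u(t)=\int_0^te^{(t-s)(\Delta-\kappa)}u(s)\,ds$, so that $S_0=S$. Regarding controls as measures on $\Omega_T$, we obtain from the semigroup law

$$(S_\kappa u,S_\kappa v)=\iint\mathcal K_\kappa\,du\,dv,\qquad\mathcal K_\kappa(x,t;x',t')=\frac12\int_{|t-t'|}^{2T-t-t'}e^{-\kappa s}p_s(x,x')\,ds.\tag{2.3}$$

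**Lemma 2.1.** *Let $u\in L^2(I,\mathcal M(\Omega))$ and $\kappa\ge0$.*

*(i) If $u(t)=0$ outside a measurable set $F\subset I$, then $\|S_\kappa u\|^2\le C|F|^a\|u\|^2_{L^2(\mathcal M)}$, uniformly in $\kappa$.*

*(ii) $\|S_\kappa u\|^2\le(S_\kappa u,Su)$. In particular, $\|S_\kappa u\|\le\|Su\|$.*

*(iii) If $\kappa>0$ and $\chi\in C^1(I,[0,1])$, then $\|S_\kappa(\chi u)\|\le(1+\|\chi'\|_\infty/\kappa)\|S_\kappa u\|$.*

*Proof.* The Gaussian bound gives

$$\|S_\kappa u(t)\|_{L^2(\Omega)}\le C\int_0^t(t-s)^{-n/4}\|u(s)\|_{\mathcal M}\,ds.\tag{2.4}$$

The function $t^{-n/4}$ belongs to $L^r(I)$ for $1/r=1-a/2$. Young's inequality yields $\|S_\kappa u\|\le C\|u\|_{L^p(\mathcal M)}$ with $1/p=(1+a)/2$, and (i) follows from Hölder's inequality.

Next put $w=S_\kappa u$. Then $Su=w+\kappa Sw$, and $(w,Sw)\ge0$ by the energy identity. This proves (ii). Finally, $S_\kappa(\chi u)=\chi w-S_\kappa(\chi'w)$, and $S_\kappa$ has norm at most $1/\kappa$ on $L^2(\Omega_T)$. □

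Let $P_\tau$ denote averaging in time over a uniform partition of $I$ with step $\tau$.

**Lemma 2.2.** *Let $\sigma$ be a probability measure on $\Omega$ with $\sigma(B_r(x))\le Cr^d$ for all $x$ and $r$. Then*

$$\|e^{s\Delta}\sigma\|_\infty+\|e^{s\Delta}\sigma\|^2_{L^2(\Omega)}\le Cs^{(d-n)/2},\tag{2.5}$$

*and every $z\in\mathcal Z$ satisfies*

$$\|\langle\sigma,z-P_\tau z\rangle\|_{L^2(I)}\le C\tau^{\beta/2}\|z\|_{H^{2,1}},\qquad\|z-P_\tau z\|_{L^2(C_0)}\le C\tau^a\|z\|_{H^{2,1}}.\tag{2.6}$$

*Proof.* Summing the Gaussian bound over dyadic annuli gives the $L^\infty$ estimate. The $L^2$ estimate follows because $\|e^{s\Delta}\sigma\|_{L^1}\le1$. Integration against $e^{-s/\tau}$ yields $\|(\tau^{-1}-\Delta)^{-1}\sigma\|_{L^2(\Omega)}\le C\tau^{\beta/2}$. Thus
$$|\langle\sigma,g\rangle|\le C\tau^{\beta/2}\big(\tau^{-1}\|g\|_{L^2(\Omega)}+\|\Delta g\|_{L^2(\Omega)}\big)\qquad\text{for }g\in H^2(\Omega)\cap H_0^1(\Omega).$$
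Take $g=(z-P_\tau z)(t)$ and use Poincaré's inequality in time. For the second estimate in (2.6), take $d=0$ and, before integrating in time, the supremum over all Dirac measures. □

### 2.2 THE EXCESS COST

Suppose that $\bar u\ne0$, and put
$$\bar y=S\bar u,\qquad\bar\varphi=S^*(\bar y-y_d),\qquad m(t)=\|\bar u(t)\|_{\mathcal M},\qquad\lambda=\alpha/\|m\|.$$
By [Casas et al. 2013, Theorem 3.2], optimality is equivalent to $\langle\bar u,\bar\varphi\rangle=-\alpha\|m\|$ and $\|\bar\varphi\|_{L^2(C_0)}=\alpha$. Equality in the Cauchy–Schwarz inequality then gives
$$\|\bar\varphi(t)\|_\infty=\lambda m(t)\quad\text{for almost every }t.$$
Comparison with $u=0$ shows that $\|\bar y-y_d\|\le\|y_d\|$ and $2\alpha\|m\|\le\|y_d\|^2$. Expanding the square, we find

$$e(u):=J(u)-J(\bar u)=\frac12\|S(u-\bar u)\|^2+D(u),\qquad D(u):=\alpha\|u\|_{L^2(\mathcal M)}+\langle u,\bar\varphi\rangle\ge0.\tag{2.7}$$

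Since $\alpha(\|u\|_{L^2(\mathcal M)}-\|m\|)=D(u)-(S(u-\bar u),\bar y-y_d)$, we also have

$$\alpha\big|\|u\|_{L^2(\mathcal M)}-\|m\|\big|\le e(u)+\|y_d\|\sqrt{2e(u)}.\tag{2.8}$$

**Lemma 2.3.** *Let $u=q\delta_\gamma$ and $\rho(t)=\lambda m(t)+\operatorname{sign}(q(t))\bar\varphi(\gamma(t),t)\ge0$. Then*

$$D(u)=\frac\lambda2\Big(\big\||q|-m\big\|^2-(\|q\|-\|m\|)^2\Big)+\int_I|q|\rho\,dt.\tag{2.9}$$

*If $e(u)\le1$, then $\||q|-m\|^2\le Ce(u)$, and for each $\delta>0$ the set $F_\delta=\{t:m(t)\ge\delta,\ \rho(t)\ge\delta\}$ has measure at most $C_\delta e(u)$.*

*Proof.* We have $D(u)=\lambda(\|q\|\|m\|-\int|q|m)+\int|q|\rho$, which is (2.9). Together with (2.8), this gives $\||q|-m\|^2+\int|q|\rho\le Ce(u)$. At each point of $F_\delta$, either $m-|q|\ge\delta/2$ or $|q|\rho\ge\delta^2/2$. □

## 3 ARBITRARY TARGETS

The upper bound uses Maurey's sampling argument [Pisier 1981] and paths that alternately rest and travel, as in [Ehler et al. 2021, Theorem 3.4]. Fix $\Lambda$ such that any two points of $\Omega$ can be joined in $\Omega$ by a path of length at most $\Lambda$.

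**Theorem 3.1.** *For every $R>0$ there is a constant $C$ such that, for $\|y_d\|\le R$ and $V\ge1$,*
$$E_1(V)\le CV^{-\frac{4-n}{8-n}},\qquad E_K(V)\le CV^{-\frac{4-n}4}\quad(K\ge2).$$

*Proof.* We may assume that $\bar u\ne0$ and that $V$ is large. Divide $I$ into intervals $I_k$ of length $\tau$. For $0\le\eta\le1/2$, let $I_k'$ be the final part of $I_k$ of length $(1-\eta)\tau$. Put $\mu_k=\int_{I_k}\bar u\,dt$.

Independently for each $k$ with $\mu_k\ne0$, draw a point $x_k$ with law $|\mu_k|/\|\mu_k\|_{\mathcal M}$, and set
$$u=\sum_ku_k,\qquad u_k=\frac{1_{I_k'}}{|I_k'|}\,\|\mu_k\|_{\mathcal M}\,\frac{d\mu_k}{d|\mu_k|}(x_k)\,\delta_{x_k}.$$
Since $\|\mu_k\|_{\mathcal M}^2\le\tau\int_{I_k}m^2$, we have
$$\|u\|_{L^2(\mathcal M)}\le(1-\eta)^{-1/2}\|m\|\le(1+\eta)\|m\|.$$
The difference $\mathbb Eu-\bar u$ has zero integral over each $I_k$. Hence (2.1) and (2.6) give $\|S(\mathbb Eu-\bar u)\|\le C\tau^a$. By independence and Lemma 2.1(i),
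$$\mathbb E\|S(u-\mathbb Eu)\|^2\le\sum_k\mathbb E\|Su_k\|^2\le C\tau^a.$$
Consequently $\mathbb EJ(u)\le J(\bar u)+C(\tau^a+\eta)$, and some realization satisfies the same bound.

One actuator can deliver $u$ if $\eta=\Lambda/(V\tau)$, and we choose $\tau\asymp V^{-1/(1+a)}$. Two actuators can serve alternate intervals, one traveling while the other is active. This permits $\eta=0$ and $\tau\in[\Lambda/V,2\Lambda/V]$. □

**Theorem 3.2.** *For every $K\ge1$ there are $R,c>0$ with the following property. For each sufficiently large $V$ there is a target, depending on $V$, with $\|y_d\|\le R$ and*
$$E_K(V)\ge cV^{-\frac{4-n}{8-n}}\ \text{ if }K=1,\qquad E_K(V)\ge cV^{-\frac{4-n}4}\ \text{ if }K\ge2.$$

*Proof.* Fix balls $B_r(x_0),\dots,B_r(x_K)$ in $\Omega$ at mutual distance at least $\delta>0$. Choose

- $\zeta\in C_c^\infty(B_1(0))$ with $0\le\zeta\le\zeta(0)=1$;
- smooth $1$-periodic functions $g_0,\dots,g_K\ge0$ with disjoint supports and mean one;
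- $\chi\in C^\infty(I,[0,1])$ with $\chi=1$ on $[0,T/2]$ and $\chi(T)=0$.

For small $\tau$ define
$$\psi(x,t)=\chi(t)\sum_{i=0}^K\Big[\zeta\Big(\frac{x-x_i}r\Big)+\tau^ag_i\Big(\frac t\tau\Big)\zeta\Big(\frac{x-x_i}{\sqrt\tau}\Big)\Big].$$
This family is bounded in $\mathcal Z$ because $a-1+n/4=0$. The maximum of $\psi(t)$ is $m(t)=\chi(t)(1+\tau^a\sum_ig_i(t/\tau))$, attained at a measurably chosen point $x_{i(t)}$. With $\lambda=\alpha/\|m\|$, set
$$\bar u=m\,\delta_{x_{i(t)}},\qquad\bar\varphi=-\lambda\psi,\qquad y_d=S\bar u+\partial_t\bar\varphi+\Delta\bar\varphi.$$
The optimality conditions hold, and $\|y_d\|$ is bounded independently of $\tau$.

Let $u\in\mathcal U_K(V)$. By (2.8), either $e(u)\ge c$ and we are done, or $\|u\|_{L^2(\mathcal M)}\ge\|m\|/2$. In the latter case put $f(t)=\max_j\psi(\gamma_j(t),t)\in[0,m(t)]$. Since $m\ge1$ on $[0,T/2]$,
$$D(u)\ge\lambda\|u\|_{L^2(\mathcal M)}(\|m\|-\|f\|)\ge c\int_0^{T/2}(m-f)\,dt.$$
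If the $i$th ball is not visited during a period of length $\tau$ in $[0,T/2]$, then $m-f\ge\tau^ag_i(t/\tau)$ there. Such a period contributes at least $\tau^{1+a}$.

For $K\ge2$ take $\tau=\delta/(2V)$. Each actuator meets at most one ball per period, so some ball is missed. For $K=1$ take $\tau^{1+a}=\delta/V$. If both balls are visited in a period, then $f=0$ for a time at least $\delta/V$, and the period again contributes at least $\tau^{1+a}$. In both cases summation gives $e(u)\ge c\tau^a$. □

## 4 LOWER BOUNDS FOR ONE ACTUATOR

We now show that, to leading order, a nearly optimal actuator cannot produce less short-range energy than straight motion at full speed. Passing from $S$ to $S_\kappa$ isolates this energy, much as one passes from a Coulomb to a Yukawa kernel in electrostatic lower bounds. Define
$$k_\kappa(r,t)=\frac12\int_t^\infty e^{-\kappa s}G_s(r)\,ds,\qquad h(t)=k_\kappa(V|t|,|t|).$$
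By Fubini's theorem,
$$A:=\int_{\mathbb R}h\,dt=\frac1{2V}\int_0^\infty e^{-\kappa s}(4\pi s)^{(1-n)/2}\operatorname{erf}\Big(\frac{V\sqrt s}2\Big)\,ds.$$
Splitting the integral at $V^{-2}$ and $\kappa^{-1}$ gives, for $1\le\kappa\le V^2$,

$$A\asymp\frac{\kappa^{(n-3)/2}}V\quad(n\le2),\qquad A=\frac{\ln(V^2/\kappa)+O(1)}{8\pi V}\quad(n=3).\tag{4.1}$$

**Proposition 4.1.** *Let $\bar u\ne0$ and $\bar\varphi\in C(\bar\Omega_T)$. If $\kappa$ is a fixed positive multiple of $V^\vartheta$ with $0<\vartheta<2$, then*
$$\liminf_{V\to\infty}\frac{\sqrt{2E_1(V)}+\|S_\kappa\bar u\|}{\sqrt A}\ge\|\bar u\|_{L^2(\mathcal M)}.$$

*Proof.* It suffices to consider sequences $V\to\infty$ along which $E_1(V)=O(A)$. Choose $u=q\delta_\gamma\in\mathcal U_1(V)$ with $e(u)\le E_1(V)+A/V$. Then $e(u)=O(A)$, and $A\to0$. By (2.7) and Lemma 2.1(ii),

$$\sqrt{2e(u)}+\|S_\kappa\bar u\|\ge\|S_\kappa u\|.\tag{4.2}$$

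We first rule out cancellation between positive and negative amplitudes. The function $m=\|\bar\varphi(\cdot)\|_\infty/\lambda$ is continuous. Fix $\chi\in C^1(I,[0,1])$ with compact support in $(0,T)\cap\{m>0\}$. Choose $\delta>0$ with $m\ge\delta$ and $\lambda m\ge2\delta$ on this support.

Lemma 2.3 and the boundedness of $m$ give $|F_\delta|+\int_{F_\delta}q^2\le Ce(u)$. By Lemma 2.1(i),

$$\|S_\kappa(1_{F_\delta}\chi u)\|^2\le Ce(u)^{1+a}=o(A).\tag{4.3}$$

The remaining amplitude $g=1_{I\setminus F_\delta}\chi q$ satisfies $|g|\to\chi m$ in $L^2(I)$. If $\pm g(t)>0$, then $(\gamma(t),t)$ belongs to $\{\pm\bar\varphi\le-\delta\}$. These are two fixed disjoint compact subsets of $\Omega\times I$.

Suppose that $g(t)g(t')\ne0$, and put $r=|\gamma(t)-\gamma(t')|$. Because $2T-t-t'\ge c$, estimate (2.2) gives
$$0\le k_\kappa(r,|t-t'|)-\mathcal K_\kappa(\gamma(t),t;\gamma(t'),t')\le Ce^{-c\sqrt\kappa}.$$
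If the signs are opposite, then $r+|t-t'|\ge c$, so both kernels are at most $Ce^{-c\sqrt\kappa}$. Moreover, $k_\kappa$ decreases in $r$, and $r\le V|t-t'|$. Therefore (2.3) implies
$$\|S_\kappa(g\delta_\gamma)\|^2\ge\iint|g(t)||g(t')|\,h(t-t')\,dt\,dt'-Ce^{-c\sqrt\kappa}.$$

The mass of $h$ outside any fixed neighborhood of zero is exponentially small in $\kappa$, whereas $A\ge cV^{-3}$. Thus $h/A$ is an approximate identity, and the right hand side equals $A(\|\chi m\|^2+o(1))$. With (4.3) and Lemma 2.1(iii) we obtain $\liminf\|S_\kappa u\|/\sqrt A\ge\|\chi m\|$. Use (4.2) and let $\chi$ increase to $1$ on $(0,T)\cap\{m>0\}$. □

**Theorem 4.2.** *Let $\bar u\ne0$ and $\bar\varphi\in C(\bar\Omega_T)$. Suppose that, for some $d\in(0,n]$,*

$$\|S_\kappa\bar u\|^2\le C\kappa^{-\beta}\qquad\text{for all }\kappa\ge1.\tag{4.4}$$

*If $n\le2$, then $E_1(V)\ge cV^{-(4-n+d)/(d+1)}$ for large $V$. If $n=3$, then*
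$$\liminf_{V\to\infty}\frac V{\ln V}E_1(V)\ge\frac d{d+1}\,\frac{\|\bar u\|^2_{L^2(\mathcal M)}}{8\pi}.$$

*Proof.* Take $\kappa=(\Theta V)^{2/(d+1)}$, so that $\kappa^{-\beta}=\kappa^{(n-3)/2}/(\Theta V)$. For $n\le2$, (4.1) gives $\|S_\kappa\bar u\|^2\le CA/\Theta$ with $C$ independent of $\Theta$. For large fixed $\Theta$, Proposition 4.1 yields $E_1(V)\ge cA$, which is the claim.

For $n=3$ take $\Theta=1$. Then $\|S_\kappa\bar u\|^2=o(A)$ and $A\sim\frac d{d+1}\frac{\ln V}{4\pi V}$, and the proposition applies again. □

For bounded targets, the hypotheses follow from optimality. This is a parabolic analogue of the additional regularity found for elliptic problems in [Pieper and Vexler 2013].

**Corollary 4.3.** *If $n=3$ and $y_d\in L^\infty(\Omega_T)$, then (1.2) holds.*

*Proof.* We may assume that $\bar u\ne0$. Besides (2.4) we have
$$\lambda m(t)=\|\bar\varphi(t)\|_\infty\le C\int_t^T(s-t)^{-3/4}\|\bar y(s)-y_d(s)\|_{L^2(\Omega)}\,ds.$$
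Since $t^{-3/4}\in L^{6/5}(I)$, Young's inequality gives successively $\bar y\in L^3(I,L^2(\Omega))$, $m\in L^6(I)$ and $\bar y\in L^\infty(I,L^2(\Omega))$. Thus $\bar\varphi$ is the convolution in time of a bounded $L^2(\Omega)$-valued function with $e^{s\Delta}\in L^1(I,\mathcal L(L^2(\Omega),C_0(\Omega)))$. Hence it is continuous.

Now let $w=S_\kappa\bar u$. The control $\kappa w$ has state $\bar y-w$. It also satisfies $\|\kappa w\|_{L^2(\mathcal M)}\le\|m\|$, because the heat semigroup contracts total variation. The optimality conditions give $\langle\kappa w-\bar u,\bar\varphi\rangle\ge0$, that is, $(w,\bar y-y_d)\le0$. By Lemma 2.1(ii),
$$\|w\|^2\le(w,\bar y)\le(w,y_d)\le\sqrt T\,\|y_d\|_\infty\|m\|\,\kappa^{-1}.$$
This is (4.4) with $d=1$. □

## 5 EXACT RATES FOR REGULAR OPTIMAL CONTROLS

Matching upper bounds require information on the geometry of $\bar u$. We state the hypothesis and the result, and then construct the scanning path on which the proof rests.

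### 5.1 THE STRUCTURAL HYPOTHESIS

**Assumption 5.1.** Either $d=0$, or $1\le d\le n$ and $d>n-2$. The adjoint state is continuous on $\bar\Omega_T$, and
$$0\ne\bar u,\qquad\bar u(t)=\sum_{i=1}^N\varsigma_i\,m_i(t)\,(\Phi_t)_\#\sigma_i,\qquad\varsigma_i\in\{-1,1\},$$
where the following conditions hold.

(i) $(\Phi_t)_{t\in I}$ is a smooth family of diffeomorphisms of $\mathbb R^n$, equal to the identity outside a compact subset of $\Omega$.

(ii) The functions $m_i$ are Lipschitz, and $m_i\ge c_0m$ for some $c_0>0$.

(iii) The $\sigma_i$ are probability measures with disjoint compact supports. Each support lies in a smooth embedded submanifold $M_i\subset\Omega$ without boundary, possibly an open set, such that $\bar\varphi(\Phi_t(x),t)=-\varsigma_i\lambda m(t)$ on $M_i\times I$.

(iv) If $d=0$, each $M_i$ is a point. Otherwise $\sigma_i(B_r(x))\le Cr^d$ for all $x,r$, and $\sigma_i$ is the image of Lebesgue measure under a $1/d$-Hölder loop $\Gamma_i:\mathbb R/\mathbb Z\to M_i$.

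We call the pieces *separated* if, at some $t_0\in(0,T)$ with $m(t_0)>0$, two of the sets $\Phi_{t_0}(\operatorname{supp}\sigma_i)$ lie in different connected components of the contact set $\{x:|\bar\varphi(x,t_0)|=\lambda m(t_0)\}$.

If $N=1$ and $d=0$, then $\bar u\in\mathcal U_1(V)$ for large $V$, and there is no loss.

**Theorem 5.2.** *Under Assumption 5.1, the following hold as $V\to\infty$.*

*(i) If $N=1$, $d\ge1$ and $n\le2$, then $E_1(V)\asymp V^{-\frac{4-n+d}{d+1}}$.*

*(ii) If $N=1$, $d>1$ and $n=3$, then*
$$\lim_{V\to\infty}\frac V{\ln V}E_1(V)=\frac d{d+1}\,\frac{\|\bar u\|^2_{L^2(\mathcal M)}}{8\pi}.$$

*(iii) If $N\ge2$ and the pieces are separated, then $E_1(V)\asymp V^{-\frac{4-n+d}{6-n+d}}$.*

### 5.2 SCANNING ONE PIECE

The actuator will follow a smoothed version of $\Gamma_i$ at a small fraction of its speed. The remaining speed is spent on a random zigzag.

**Proposition 5.3.** *Let Assumption 5.1 hold with $d\ge1$, and let $(\sigma,\Gamma,M)$ be one of its triples. Fix a small $\varepsilon>0$, let $V$ be sufficiently large, and put $\ell=(\varepsilon V)^{-1/(d+1)}$. On every interval $H\subset I$ with $|H|\ge\ell^2$ there is a random $V$-Lipschitz path $\gamma(t)\in\Phi_t(M)$ with the following property.*

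*For $q\ge0$ with $\|q\|_{W^{1,\infty}(H)}\le Q$, the controls $u=1_Hq\delta_\gamma$ and $v=1_Hq(\Phi_t)_\#\sigma$ satisfy*

$$|\langle\mathbb Eu-v,z\rangle|\le C_\varepsilon Q\,\ell^\beta|H|^{1/2}\|z\|_{H^{2,1}(\Omega\times H)}\qquad(z\in\mathcal Z),\tag{5.1}$$

$$\mathbb E\|S(u-\mathbb Eu)\|^2\le C_\varepsilon Q^2\ell^{2\beta}|H|+1_{\{n=3\}}(1+C\varepsilon)\frac d{d+1}\frac{\ln V}{4\pi V}\|q\|^2_{L^2(H)}.\tag{5.2}$$

*The constants do not depend on $H$, and $C$ does not depend on $\varepsilon$.*

*Proof. Step 1: the path.* Divide $H$ into periods of equal length $\tau\in[\ell^2,2\ell^2]$, and set $X(t)=\Gamma(t/\tau)$ for $t\in\mathbb R$. Let $\sigma_t$ be the image under $X$ of the uniform distribution on $[t,t+\tau\ell^d]$, and let $\bar X(t)$ be its barycenter. Then $\sigma_t$ is supported within distance $C\ell$ of $X(t)$, and for every period $P$,

$$\sigma_t\le\ell^{-d}\sigma,\qquad\int_P\sigma_t\,dt=\tau\sigma,\qquad|\bar X'|\le\frac{C\ell}{\tau\ell^d}\le C\varepsilon V.\tag{5.3}$$

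Also divide $H$ into intervals $J_k=[t_k,t_{k+1}]$ of equal length $\theta\in[\ell/V,2\ell/V]$. Since $\ell/V=\varepsilon\ell^{d+2}$, the curve $X$ varies by at most $C\ell$ on each $J_k$.

Let $T_k$ be the tangent space of $M$ at $X(t_k)$. Its dimension is at least $d$, by the bound on $\sigma(B_r(x))$. For even $k$ put $b_k=0$. For odd $k$ choose $b_k\in T_k$ with $|D\Phi_{t_k}(X(t_k))b_k|=1$. Let $W$ be the piecewise linear function with
$$W(t_k)=V\theta\big((1-C_1\varepsilon)\,\omega_kb_k+\varepsilon\xi_k\big).$$
Here the $\omega_k$ are symmetric random signs, $\xi_k$ is uniform in the unit ball of $T_k$, and all these variables are independent. The constant $C_1$ is fixed below. We have $\mathbb EW=0$ and $|W|\le C\ell$.

The nearest point projection $\Pi$ onto $M$ is smooth near $\operatorname{supp}\sigma$. Define
$$Y(t)=\Pi(\bar X(t)+W(t)),\qquad\gamma(t)=\Phi_t(Y(t)).$$
The derivative $D\Pi(X(t_k))$ is the identity on $T_k$. By the chain rule and (5.3), on each $J_k$ the velocity $\gamma'$ is within $C_2\varepsilon V+C\ell V+C$ of a constant vector of length $(1-C_1\varepsilon)V$. The constant $C_2$ does not depend on $C_1$ as long as $C_1\varepsilon\le1$. Taking $C_1=C_2+1$, we obtain for large $V$

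$$(1-2C_1\varepsilon)V|t-t'|\le|\gamma(t)-\gamma(t')|\le V|t-t'|\qquad(t,t'\in J_k).\tag{5.4}$$

Suppose that $W(t_j)$ has interpolation weight $w>0$ in $W(t)$, and fix all variables except $\xi_j$. The map $\xi_j\mapsto Y(t)$ has derivative $w\varepsilon V\theta(\mathrm{Id}_{T_j}+O(\ell))$ on the unit ball. It therefore multiplies distances by at least $w\varepsilon\ell/2$. As $\dim T_j\ge d$, it follows that

$$\mathbb P\big(Y(t)\in B_r(x)\mid\text{all variables except }\xi_j\big)\le C_\varepsilon\Big(\frac r{w\ell}\Big)^d.\tag{5.5}$$

*Step 2: the mean.* Put $\hat z(x,t)=q(t)z(\Phi_t(x),t)$. Its $H^{2,1}(\Omega\times H)$ norm is at most $CQ$ times that of $z$, and by density we may take it smooth. Let $\nu_t$ be the law of $Y(t)$, and let $\hat z_P$ be the time average of $\hat z$ over a period $P$. By (5.3), this period contributes

$$\int_P\big(\langle\nu_t,\hat z(t)\rangle-\langle\sigma_t,\hat z_P\rangle\big)\,dt\tag{5.6}$$

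to $\langle\mathbb Eu-v,z\rangle$.

Choose $C_3$ so that $\nu_t$ and $\sigma_t$ are always supported in $B_{C_3\ell/2}(X(t))$. Set $Z(x)=\|\hat z\|_{H^{2,1}(B_{C_3\ell}(x)\times P)}$. Fix $t\in P$, and let $g$ be the affine function of $x$ for which $\hat z-g$ and $\nabla(\hat z-g)$ have mean zero over $B_{C_3\ell}(X(t))\times P$. Then $|\nabla g|\le C\ell^{-1-n/2}Z(X(t))$.

By (5.3), and by (5.5) with $w\ge1/2$, both measures give mass at most $C_\varepsilon(r/\ell)^d$ to balls of radius $r$. Rescale space by $\ell$ and time by $\ell^2$. Since $d>n-2$, the rescaled measures have bounded Newtonian energy (logarithmic if $n=2$), so they are uniformly bounded functionals on $H^1$ of the rescaled ball.

On the rescaled cylinder, Poincaré's inequality bounds the $H^{2,1}$ norm of $\hat z-g$ by the $L^2$ norms of $\partial_t\hat z$ and $D^2\hat z$. Moreover, $H^{2,1}$ embeds into the continuous $H^1$-valued functions. Scaling back gives
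$$\sup_{t'\in P}|\langle\nu,\hat z(t')-g\rangle|\le C_\varepsilon\ell^{1-n/2}Z(X(t))\qquad\text{for }\nu\in\{\nu_t,\sigma_t\}.$$

Both $\nu_t$ and $\sigma_t=\Pi_\#\sigma_t$ are images under $\Pi$ of distributions with mean $\bar X(t)$ and support of diameter $O(\ell)$. By Taylor's formula, their barycenters differ by $O(\ell^2)$. Hence $|\langle\nu_t-\sigma_t,g\rangle|\le C\ell^2|\nabla g|$, and the integrand of (5.6) is bounded by $C_\varepsilon\ell^{1-n/2}Z(X(t))$.

Finally, Fubini's theorem gives
$$\int_PZ(X(t))^2\,dt=\tau\int Z^2\,d\sigma\le C\tau\ell^d\|\hat z\|^2_{H^{2,1}(\Omega\times P)}.$$
Thus (5.6) is bounded by $C_\varepsilon\ell^\beta\tau^{1/2}\|\hat z\|_{H^{2,1}(\Omega\times P)}$. Summing over the periods with the Cauchy–Schwarz inequality proves (5.1).

*Step 3: the variance for $n=3$.* Write $u_k=1_{J_k}u$. The controls $u_k$ and $u_j$ are independent if $|k-j|\ge2$, and all their states are nonnegative. Therefore
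$$\mathbb E\|S(u-\mathbb Eu)\|^2\le\sum_k\mathbb E\|Su_k\|^2+2\sum_k\mathbb E(Su_{k-1},Su_k).$$
Since $\int_0^\infty G_s(r)\,ds=1/(4\pi r)$, we have
$$\mathcal K_0\le\min\{(8\pi|x-x'|)^{-1},\,C|t-t'|^{-1/2}\}.$$
By (5.4) and Young's inequality,
$$\|Su_k\|^2\le2\|q\|^2_{L^2(J_k)}\int_0^\theta\min\Big\{\frac{1+C\varepsilon}{8\pi Vt},\frac C{\sqrt t}\Big\}\,dt\le\frac{(1+C\varepsilon)\ln(V^2\theta)+C}{4\pi V}\|q\|^2_{L^2(J_k)}.$$
Here $\ln(V^2\theta)\le\frac d{d+1}\ln V+C_\varepsilon$, which gives the leading term of (5.2).

Now let $t\in J_{k-1}$ and $t'\in J_k$. One of $\xi_{k-1},\xi_{k+1}$ enters one of the positions $\gamma(t),\gamma(t')$ with weight $w\ge(t'-t)/(2\theta)$ and does not affect the other. Since $d>1$, (5.5) implies
$$\mathbb E\frac1{|\gamma(t)-\gamma(t')|}\le\frac{C_\varepsilon}{w\ell}\le\frac{C_\varepsilon}{V(t'-t)}.$$
Integration gives $\mathbb E(Su_{k-1},Su_k)\le C_\varepsilon Q^2\theta/V$. As $1/V=\varepsilon\ell^{2\beta}$, this proves (5.2).

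*Step 4: the variance for $n\le2$.* Let $\tilde u_k$ be an independent copy of $u_k$. The same independence gives
$$\mathbb E\|S(u-\mathbb Eu)\|^2\le\frac32\sum_k\mathbb E\|S(u_k-\tilde u_k)\|^2.$$
On $J_k$, both paths lie in one ball of radius $C\ell$. Split the integral in (2.3) at $s=\ell^2$.

For $s\ge\ell^2$, the four kernel terms form a mixed second difference. By (2.2), it is bounded by $C\ell^2\int_{\ell^2}^\infty s^{-n/2-1}\,ds=C\ell^{2-n}$. For $s\le\ell^2$, discard the two negative terms and use
$$\int_0^{\ell^2}G_s(r)\,ds\le C\ell^{2-n}\big(1+\ln_+(\ell/r)\big),$$
where $r\ge c\ell|t-t'|/\theta$ by (5.4). Integration over $J_k\times J_k$ gives $\|S(u_k-\tilde u_k)\|^2\le CQ^2\theta^2\ell^{2-n}$. There are $|H|/\theta$ intervals, and $\theta\ell^{2-n}\le2\ell^{2\beta}$. □

### 5.3 PROOF OF THEOREM 5.2

*Parts (i) and (ii).* The measures $(\Phi_t)_\#\sigma_1$ satisfy (2.5) uniformly in $t$. Hence
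$$\|S_\kappa\bar u\|\le C\int_0^\infty e^{-\kappa s}s^{(d-n)/4}\,ds=C\kappa^{-\beta/2},$$
and Theorem 4.2 gives the lower bounds.

For the upper bounds we may assume $\varsigma_1=1$. Apply Proposition 5.3 with $H=I$ and $q=m$. Every realization has $D(u)=0$, by (2.9) and Assumption 5.1(iii). Therefore
$$2E_1(V)\le\|S(\mathbb Eu-\bar u)\|^2+\mathbb E\|S(u-\mathbb Eu)\|^2.$$
By (2.1) and (5.1), the first term is at most $C_\varepsilon\ell^{2\beta}$. The second is bounded by (5.2). For $n\le2$, any fixed small $\varepsilon$ gives the claim. For $n=3$, multiply by $V/\ln V$, let $V\to\infty$, and then let $\varepsilon\to0$.

*Upper bound in (iii).* Divide $I$ into intervals $I_k$ of equal length $\tau\asymp V^{-1/(1+\beta)}$, and put
$$\eta=\frac{N\Lambda}{V\tau}\asymp\tau^\beta,\qquad q_k=\frac1{(1-\eta)\tau}\int_{I_k}m\,dt.$$
If $q_k=0$, the actuator is off on $I_k$. Otherwise fill $I_k$ with intervals $H_{k1},\dots,H_{kN}$ of lengths $q_k^{-1}\int_{I_k}m_i\ge c\tau$, each preceded by a pause of length $\Lambda/V$ for travel. Set
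$$v=\sum_{k,i}\varsigma_iq_k1_{H_{ki}}(\Phi_t)_\#\sigma_i.$$
In $v-\bar u$, the coefficient of each $(\Phi_t)_\#\sigma_i$ is bounded and has mean zero on every $I_k$. Applying (2.6) to $z(\Phi_t(x),t)$ and using (2.1), we get $\|S(v-\bar u)\|^2\le C\tau^\beta$.

If $d=0$, take $u=v$. Otherwise scan each $H_{ki}$ independently by Proposition 5.3, with $\varepsilon$ fixed. Since $d+1<6-n+d$, the ratio $\ell^2/\tau$ decays like a power of $V$, so these intervals are long enough. Summing (5.1) and (5.2) gives
$$\mathbb E\|S(u-v)\|^2\le C\ell^{2\beta}\ln V=o(\tau^\beta).$$
In both cases $u=q\delta_\gamma\in\mathcal U_1(V)$, and $\rho=0$ wherever $q\ne0$. Since $m$ is Lipschitz and $\beta\le2$, (2.9) yields
$$D(u)\le\frac\lambda2\big\||q|-m\big\|^2\le C(\eta+\tau^2)\le C\tau^\beta.$$
Thus $E_1(V)\le C\tau^\beta\le CV^{-\beta/(1+\beta)}$, which is the stated order.

*Lower bound in (iii).* Let the separated pieces have indices $1$ and $2$. The contact set at $t_0$ is compact, so it splits into two disjoint compact sets, each containing one of these pieces. By continuity, there are open sets $U_1,U_2$ at positive distance, an interval $H$ around $t_0$, and $\delta>0$ such that for $t\in H$:

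- $m(t)\ge\delta$;
- $|\bar\varphi(\cdot,t)|\le\lambda m(t)-\delta$ outside $U_1\cup U_2$;
- $\Phi_t(\operatorname{supp}\sigma_i)$ lies in a fixed compact subset of $U_i$, for $i=1,2$.

Let $u=q\delta_\gamma\in\mathcal U_1(V)$ with $e(u)\le1$. Divide $H$ into windows $[t_k,t_k+\tau]$ with $\tau\asymp V^{-1/(1+\beta)}$. A window in which $\gamma$ meets both $U_1$ and $U_2$ intersects $F_\delta$ in measure at least $c/V$. If this occurs in at least half of the windows, Lemma 2.3 gives $e(u)\ge c/(V\tau)\ge c\tau^\beta$.

Otherwise there are at least $c/\tau$ windows in which $\gamma$ avoids some $U_i$. For each of them define
$$z_k(\Phi_t(x),t)=\varsigma_i\,\chi\Big(\frac{t-t_k}\tau\Big)\zeta_i(x).$$
Here $0\le\chi\in C_c^\infty(0,1)$ is fixed and nonzero. The cutoff $\zeta_i$ equals one on $\operatorname{supp}\sigma_i$, vanishes outside its $\sqrt\tau$-neighborhood, and satisfies $|D^j\zeta_i|\le C\tau^{-j/2}$ for $j\le2$. By Assumption 5.1(iv), $\operatorname{supp}\sigma_i$ is covered by $C\tau^{-d/2}$ balls of radius $\sqrt\tau$, so this neighborhood has volume at most $C\tau^{(n-d)/2}$.

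For small $\tau$, the sum $z$ of these functions satisfies
$$\langle u,z\rangle=0,\qquad\langle\bar u,z\rangle\ge c,\qquad\|z\|^2_{H^{2,1}}\le C\tau^{-2+(n-d)/2}=C\tau^{-\beta}.$$
By (2.1) and (2.7), again $e(u)\ge c\tau^\beta$. □

## 6 EXAMPLES

We first check that moving hypersurfaces have the form required in Assumption 5.1. Consider probability measures with smooth positive densities on disjoint, smoothly moving, closed connected hypersurfaces in $\Omega$. Moser's theorem on volume forms [Moser 1965] and isotopy extension represent them as $(\Phi_t)_\#\sigma_i$. Take $M_i=\operatorname{supp}\sigma_i$. The identity in (iii) then follows from optimality, condition (ii) and the continuity of $\bar\varphi$.

For $n=2$, parametrization by mass gives the loop in (iv). For $n=3$, cut the surface into finitely many smooth quadrilaterals. By successive monotone rearrangement of the two coordinates, the normalized measure on each is a Lipschitz image of Lebesgue measure on a square. Compose with the Hilbert curve, which is measure preserving and $1/2$-Hölder, and traverse it forward and backward. Splicing these loops at common points, with durations equal to their masses, gives $\Gamma_i$. Theorem 5.2 with $d=n-1$ yields the table in section 1.

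Such controls do occur as solutions of (P). Let $\Phi_t,m_i,\sigma_i,M_i$ satisfy the conditions of Assumption 5.1 that do not involve $\bar\varphi$, and let them define $\bar u$. Suppose that $m(T)=0$ and that the $\overline{M_i}$ are disjoint compact subsets of $\Omega$. Choose $\psi\in C_c^\infty(\Omega)$ with $\psi=\varsigma_i$ on $\overline{M_i}$ and $|\psi|<1$ elsewhere, and define

$$\bar\varphi(\Phi_t(x),t)=-\lambda m(t)\psi(x),\qquad y_d=S\bar u+\partial_t\bar\varphi+\Delta\bar\varphi.\tag{6.1}$$

Then $\bar u$ is optimal, Assumption 5.1 holds, and the pieces are separated if $N\ge2$. If $d>n-2$, the $L^\infty$ bound in (2.5) is integrable in $s$, so $y_d$ is bounded.

**Corollary 6.1.** *In Corollary 4.3, the constant $1/(16\pi)$ cannot be replaced by a larger one.*

*Proof.* Let $M_1$ be an open ball with closure in $\Omega$. Let $\sigma_1$ be the natural measure on a self-similar von Koch arc of dimension $d\in(1,2)$ in $M_1$. Its standard parametrization, traversed forward and backward, satisfies Assumption 5.1(iv). The target (6.1) is bounded, and Theorem 5.2(ii) applies. Finally, $\frac d{8\pi(d+1)}\to\frac1{16\pi}$ as $d\downarrow1$. □

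## 7 CONCLUSION

The optimal value of (P) is the infinite-speed limit of the values attainable by one point actuator, and the worst-case rate of approach changes when a second actuator is added. In three dimensions, every bounded target with $\bar u\ne0$ forces a single actuator to lose at least a multiple of $\ln V/V$. For connected supports satisfying Assumption 5.1 with $d>1$, the exact coefficient depends only on $d$ and on $\|\bar u\|_{L^2(\mathcal M)}$. That assumption concerns the solution, and we have not characterized the targets for which it holds. The constants in the power laws also remain open.
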